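# Schur-Horn Relaxations for Graph Edit Distance with Almost All Eigenvalues Distinct

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schur-Horn relaxation of Candogan and Chandrasekaran is a semidefinite program that bounds the edit distance between two graphs from below. It is known to be tight for certain graphs with few distinct eigenvalues. In this paper, we determine how far this hypothesis can be weakened. Let $d\le n^{c_0}$ for a small constant $c_0>0$, and let $n$ be large and divisible by a fixed multiple of $d$. We construct graphs on $n$ vertices with $n-O(\sqrt{nd\log n})$ distinct eigenvalues for which the relaxation exactly and stably recovers every set of edits with at most $d$ edits per vertex. We prove that, for stable recovery, the order $\sqrt{nd\log n}$ cannot be improved. If only the optimal value has to be correct, we show that at least $\sqrt{nd}/20$ eigenvalues must still be repeats, provided that $d\ge384$ and the maximum degree is at most three times the average degree.

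## 1 Introduction

A standard way to compare two graphs is to count the insertions and deletions needed to turn one into the other. The smallest such count is the *graph edit distance* [10], and it is NP-hard to compute. Any sequence of edits gives an upper bound, but lower bounds require a certificate. Candogan and Chandrasekaran [1] obtain such certificates from convex graph invariants [3], and they prove tightness results for the invariant given by the spectrum.

These results, like the earlier ones on planted subgraphs [2], are aimed at graphs with few distinct eigenvalues. Repeated eigenvalues enlarge the normal cone in which a dual certificate must lie. However, they also confine the theory to very special graphs, and [1, Section 6] raises the problem of finding sharper conditions for success. In this paper, we determine how much repetition the method really needs.

### 1.1 The Framework

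Let $\mathcal G$ be a simple graph on $n$ vertices with adjacency matrix $A$, and let $m(\mathcal G)$ be its number of distinct eigenvalues. The *Schur-Horn orbitope* $\mathcal{SH}(A)$ is the convex hull of the symmetric matrices with the same spectrum as $A$ [11]. For a graph $\mathcal G'$ on the same vertices with adjacency matrix $A+E$, the relaxation of [1] is

$$\mathrm{GED}_{LB}(\mathcal G,\mathcal G')=\min_{X\in\mathcal{SH}(A)}\tfrac12\|A+E-X\|_1\ \le\ \mathrm{GED}(\mathcal G,\mathcal G').\tag{P}$$

We call $E$ a *$d$-edit* if it has at most $d$ nonzero entries in each row.

**Definition 1.** For $0<\epsilon<1$, the graph $\mathcal G$ is *$(d,\epsilon)$-stable* if every $d$-edit $E$ and every $X\in\mathcal{SH}(A)$ satisfy
$$\|A+E-X\|_1\ge\|E\|_1+\epsilon\|X-A\|_1 .$$

For a stable graph, $A$ is the unique solution of (P). The optimal value is then the number of edits, which is an upper bound on the edit distance. Hence (P) computes the edit distance and an optimal set of edits, which is the conclusion of [1, Theorem 3].

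### 1.2 Our Contributions

In Section 2, we state that a $(d,\frac12)$-stable graph can have $n-O(\sqrt{nd\log n})$ distinct eigenvalues when $d$ is at most a small power of $n$, and that this is best possible. By comparison, [1, Theorem 3] applies only to graphs with an eigenvalue of multiplicity greater than $(n-3)/2$. We are not aware of an earlier guarantee for (P) in which all multiplicities are $o(n)$.

The proofs are given in Section 3. We first show that a single random eigenspace of dimension about $\sqrt{nd\log n}$, at the bottom of the spectrum, suffices for stability. We then realize such a space as an exact eigenspace of an unweighted graph. Finally, we make nearly all the other eigenvalues simple.

The closest precedent for the first step is due to Dasarathy, Shah, Bhaskar and Nowak [4]. They recover a fixed matrix with $d$ nonzeros per row and column from a two-sided sketch of side $O(\sqrt{nd}\log n)$. We need a smaller sketch, a guarantee for all supports at once, and a semidefinite inequality in place of an equation. Our argument uses Maurey's empirical method [7]. The second step follows the general philosophy of the absorbing method [8]; other constructions of large multiplicities near an end of the spectrum appear in [6]. The third step uses row exposure as in [13], and a two-step contraction estimate in the spirit of [12]. Our converse for stable graphs adapts a packing argument from compressed sensing [5].

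**Notation.** The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $T_\Omega$ for the restriction of $T$ to a set of positions $\Omega$, and $\tau_j(T)$ for the Frobenius distance from $T$ to the matrices of rank at most $j$. The all-ones matrix is $J$. A vector is *balanced* if its entries sum to zero. The letters $c,C$ denote positive absolute constants, and "w.h.p." means with probability $1-o(1)$.

## 2 The Spectra Permitted by the Schur-Horn Orbitope Constraint

### 2.1 Main Results

Our first result shows that almost all eigenvalues may be distinct.

**Theorem 1.** *There are constants $c_0,C>0$ with the following property. Let $n$ be sufficiently large, let $1\le d\le n^{c_0}$, and suppose that $9696\,d$ divides $n$. Then there is a $(d,\frac12)$-stable graph $\mathcal G$ on $n$ vertices, of average degree $(\frac12+o(1))n$, with*
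$$m(\mathcal G)\ge n-C\sqrt{nd\log n}.$$

The second result shows that the remaining repetitions cannot be avoided.

**Theorem 2.** *Let $\mathcal G$ be a graph on $n$ vertices.*

1. *Suppose that $\mathcal G$ is $(d,\epsilon)$-stable, where $1\le d\le n/8$ and $n\ge n_0(\epsilon)$. Then $m(\mathcal G)\le n-c(\epsilon)\sqrt{nd\log(n/d)}$ for some $c(\epsilon)>0$.*
2. *Suppose that $d\ge384$, that $\mathcal G$ has an edge, and that its maximum degree is at most three times its average degree. If $\mathrm{GED}_{LB}(\mathcal G,\mathcal G')=\mathrm{GED}(\mathcal G,\mathcal G')$ whenever $\mathcal G'$ is obtained by deleting at most $d$ edges at each vertex, then $m(\mathcal G)\le n-\sqrt{nd}/20$.*

### 2.2 Consequences

Combining Theorem 1 with the first part of Theorem 2 gives the following.

**Corollary 3.** *For $n$ and $d$ as in Theorem 1, the largest number of distinct eigenvalues of a $(d,\frac12)$-stable graph on $n$ vertices is $n-\Theta(\sqrt{nd\log n})$.*

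The graphs of Theorem 1 satisfy the degree condition in the second part of Theorem 2. Within that class and for $d\ge384$, giving up both stability and uniqueness therefore gains at most a factor of order $\sqrt{\log n}$.

These graphs lie far outside the scope of [1, Theorem 3]. Let $P_i$ be the eigenprojections of $A$, of ranks $m_i$. That theorem requires $\alpha_i\in[0,1]$ such that $\|W-\sum_i\alpha_iP_iWP_i\|_\infty<\frac12$ for, in particular, every $W=e_ue_v^T+e_ve_u^T$ with $u\ne v$. The $(u,v)$ entry gives
$$\sum_i\big(P_i(u,u)P_i(v,v)+P_i(u,v)^2\big)>\tfrac12 .$$
Summing over $u\ne v$ yields $\sum_i(m_i^2+m_i)>n(n-1)/2$, so $\max_i m_i>(n-3)/2$. In Theorem 1, every multiplicity is $O(\sqrt{nd\log n})$.

## 3 Proofs of Results from Section 2

### 3.1 Constructing the Graph

We write $a\lesssim a'$ if $a\le(d\log n)^Ca'$. This notation is used finitely many times, and $c_0$ is chosen last, so that every quantity that is $\lesssim n^{-1/4}$ tends to zero.

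Set $s=48d$ and $t=101$, and write $n=tsb$, so that $b$ is even. Let
$$M=2\big\lceil C_1\sqrt{nd\log n}\,\big\rceil,\qquad \theta=s^3\Big\lfloor \frac{c_1n}{s^3\sqrt{M\log n}}\Big\rfloor,\qquad h=\lceil C_2\log n\rceil .$$
Here $c_1$ is a small constant, and $C_1,C_2$ are large constants chosen after $c_1$. Note that $M\lesssim\sqrt n$ and $n^{3/4}\lesssim\theta\le n^{3/4}$.

**Cells.** Split the vertices into $t$ *sectors* indexed by $\mathbb Z_t$, and split each sector into $b$ *cells* of size $s$. Two sectors are *far* if their cyclic distance exceeds 2. Let $\mathbf 1_g$ be the indicator of a cell $g$, and let $\mathcal V$ be the space of vectors that are balanced on every cell.

Split each cell into two equal halves. Let $\chi\in\mathcal V$ equal $+1$ on one half of each cell and $-1$ on the other. Let $P$ be the projection onto the vectors that are balanced on every half-cell. For a matrix with $n$ rows, a subscript $i$ means that the rows outside sector $i$ are set to zero, and a subscript $g$ selects the rows of cell $g$.

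**Absorbers.** A *bundle* consists of $s$ cells, and a *run* consists of $s$ bundles. In every sector, and for every *type* $j\in\{1,\dots,M\}$, set aside $r=\lfloor b/(Ms^2\log^2n)\rfloor$ runs. Their cells are called *absorbers*.

Give these runs the weights $1,2,4,\dots,2^k,2^k,\dots,2^k$, where $\sqrt M/2<s^{-3}2^k\le\sqrt M$. This is possible because $\sqrt n\lesssim r$. Bundles and cells inherit the weight of their run, and we write $w_1\le w_2\le\cdots$ for the weights of the bundles of one type in one sector.

Define $H\in\mathbb R^{n\times M}$ as follows. Its row at a vertex in an absorber of type $j$ and weight $w$ is $s^{-3}w\,e_j^T$, and its other rows are zero. Then
$$H_i^TH_i=\beta I,\qquad n\lesssim\beta\le bs/\log^2n,\qquad \|H\|_\infty\le\sqrt M,$$
and each column of $H$ has $\lesssim\sqrt n$ nonzero entries.

**The eigenspace.** Let $G\in\{\pm1\}^{n\times M}$ be uniformly random, and put
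$$\Xi=PG,\qquad Y=\Xi+H .$$
The entries of $\Xi$ lie in $\frac2s\mathbb Z\cap[-2,2]$. The matrix $Y$ has rank $M$, since $Y^TY\succeq H^TH$.

**Ladders.** In each sector, pair the remaining cells into *rungs*. Order the rungs, and order the two cells within each rung. Cut the sequence of rungs into *segments* of at least $h$ rungs. The last segment has exactly $h$ rungs and is called *free*. Every other segment is assigned a *coupling vector*, and its first rung is called its *root*. Sector $i$ has the following coupling vectors.

- *Local vectors.* List the absorbers of a given type by increasing weight. A cell $g$ whose two predecessors are $g''$ and then $g'$ contributes $\mathbf 1_g-\mathbf 1_{g'}-\mathbf 1_{g''}$ if its weight is twice that of $g'$. Any other cell with a predecessor $g'$ contributes $\mathbf 1_g-\mathbf 1_{g'}$. The first cell $g$ contributes $\mathbf 1_g-\mathbf 1_{g^*}$, where $g^*$ is the first cell of the same type in sector $i+2$.
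- *Global vectors.* There are $8sM$ of these, to be chosen later. They have entries $\pm1$ on sector $i-1$ and on the absorbers of sector $i$, and vanish elsewhere.

There is room for these segments, because $h(b/\log^2n+8sM)=o(b)$. Since $t$ is odd, the local vectors span the kernel of $H^T$ within the span of the absorber indicators.

**Reserved pairs.** We reserve the following pairs of cells:

- (K) any cell of sector $i$ with an absorber of sector $i+1$;
- (D) an absorber of sector $i$ with an absorber of sector $i+2$;
- (X) a cell of a root with a cell in the support of its coupling vector;
- (L) the two cells of a rung, corresponding cells of consecutive rungs, and also the non-corresponding cells of consecutive rungs that lie in different segments.

No pair is listed twice, and no reserved pair joins far sectors. The following three lemmas carry out the three steps described in Section 1.2.

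**Lemma 4.** *W.h.p., $Y$ has the following property. Let $B$ be symmetric with $\|B\|_\infty\le2$. Suppose that its eigenspace for the eigenvalue $-\theta$ is the column space of $Y$, and that its other eigenvalues are at least $-\theta/2$. Then $\|T_\Omega\|_1\le\frac14\|T\|_1$ for every $T\in\mathcal{SH}(B)-B$ and every $\Omega$ with at most $d$ positions in each row and column.*

**Lemma 5.** *W.h.p., there are a symmetric matrix $B_0$ and a number $\gamma$ with $0<\gamma\le2\theta/n$ such that:*

1. *$B_0-\chi\chi^T$ has diagonal entries $-1$, vanishes on the blocks (X) and (L), and has entries $\pm1$ elsewhere;*
2. *$B_0Y=-\theta Y$, and $B_0\mathbf 1_g=0$ for every ladder cell $g$;*
3. *$\|B_0-\chi\chi^T+\gamma\Xi\Xi^T\|\le\theta/10$;*
4. *the compression of $B_0$ to $\mathcal V$ has no eigenvalue of multiplicity greater than $M$.*

**Lemma 6.** *Let $B_0$ be as in Lemma 5, and suppose that $\|\Xi\|\le C\sqrt n$. Then $B_0$ can be changed, by adding signs on all the blocks (X) and (L), into a symmetric matrix $B$ such that $BY=-\theta Y$, $\|B-B_0\|\lesssim\sqrt n$, and $B$ has at least $n-M-th$ distinct eigenvalues.*

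We use one published inequality [9, Theorem 2.1]. If $x$ has independent entries with mean zero, variance one and bounded subgaussian norm, and $F$ is a fixed matrix, then
$$\Pr\big(\,\big|\|Fx\|-\|F\|_F\big|>u\,\big)\le2\exp(-cu^2/\|F\|^2).\tag{1}$$
Together with a net of the sphere, it gives $\|G\|\le C\sqrt n$ w.h.p.

### 3.2 Proof of Theorem 1

Take $Y$ and $B$ from the three lemmas. Then $S=B-\chi\chi^T$ is a symmetric sign matrix with diagonal $-1$. With $\Sigma=\mathrm{diag}(\chi)$, the matrix
$$A=\tfrac12(J+\Sigma S\Sigma)=\tfrac12\Sigma B\Sigma$$
is the adjacency matrix of a graph. It has at least $n-M-th$ distinct eigenvalues. Its average degree is $(\frac12+o(1))n$, because $\|S\|=O(\theta)$.

By Lemmas 5 and 6, $B+\gamma\Xi\Xi^T\succeq-\frac\theta2I$. Hence $B$ has at most $M$ eigenvalues below $-\theta/2$, and the columns of $Y$ account for all of them. So Lemma 4 applies to $B$.

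Conjugation by $\Sigma$ does not change absolute values of entries. Thus, if $E$ is a $d$-edit with support $\Omega$ and $T\in\mathcal{SH}(A)-A$, then
$$\|E-T\|_1\ge\|E\|_1+\|T\|_1-2\|T_\Omega\|_1\ge\|E\|_1+\tfrac12\|T\|_1 .\qquad\square$$

### 3.3 Proof of Lemma 4

**A small-ball estimate.** We claim that there is an absolute integer $\kappa\ge1$ with the following property. If $U$ is a uniformly random $n\times q$ sign matrix, $0\le j\le q/4$, and $F,F_0$ are fixed, then
$$\Pr\Big(\tau_j(U^TF+F_0)<\tfrac{\sqrt q}{10}\,\tau_{\kappa j}(F)\Big)\le2e^{-cq(j+1)}.\tag{2}$$

We may assume that $\tau_{\kappa j}(F)>0$. If the event holds both for $U$ and for an independent copy $U'$, then $\tau_{2j}((U-U')^TF)<\frac{\sqrt q}5\tau_{\kappa j}(F)$.

For $j\ge1$, obtain $F'$ by lowering all singular values of $F$ that exceed the $\kappa j$-th one to that value. For $j=0$, let $F'=F$. Then
$$\|F'\|_F\ge\tau_{\kappa j}(F),\qquad\|F'\|_F^2\ge\max(1,\kappa j)\|F'\|^2 .$$
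Since $F'$ is $F$ times a contraction, $Z=(U-U')^TF'$ satisfies $\tau_{2j}(Z)\le\tau_{2j}((U-U')^TF)$.

For a fixed projection $\Pi$ of rank at least $q/2$, inequality (1) gives
$$\tfrac12\sqrt q\,\|F'\|_F\le\|\Pi Z\|_F\le2\sqrt q\,\|F'\|_F,$$
except with probability $2e^{-cq\max(1,\kappa j)}$. The projections of corank $2j$ have a $\frac1{10}$-net in operator norm of size $e^{Cqj}$. Apply the estimate to this net and to $\Pi=I$. For large $\kappa$, it follows that $\tau_{2j}(Z)\ge\frac3{10}\sqrt q\,\|F'\|_F$, except with probability $4e^{-cq(j+1)}$. Taking a square root proves (2).

**A uniform estimate.** Let $Y',Y''$ consist of the first and last $M/2$ columns of $Y$. Fix a matrix $T$ and an integer $0\le j\le M/(8\kappa)$. Apply (2) first to the randomness in $Y'$ and then to that in $Y''$. This gives
$$\tau_j(Y^TTY)\ge\tau_j(Y'^TTY'')\ge\tfrac{\sqrt{M/2}}{10}\tau_{\kappa j}(PTY'')\ge\tfrac M{200}\tau_{\kappa^2j}(PTP),\tag{3}$$
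except with probability $4e^{-cM(j+1)}$.

Let $\ell=\lfloor c'M(j+1)/\log n\rfloor$ for a small constant $c'$. There are at most $(2n^2)^\ell$ averages of $\ell$ matrices of the form $\pm e_ue_v^T$. So w.h.p. (3) holds for all these averages and all $j$.

Now let $T$ be arbitrary with $\|T\|_1=1$. Sample $\ell$ signed entries of $T$ independently, with probabilities $|T_{uv}|$, and let $\hat T$ be the average of the corresponding matrices $\pm e_ue_v^T$. The rows of $Y$ have norm at most $3\sqrt M$, so
$$\mathbb E\Big[\|T-\hat T\|_F^2+(9M)^{-2}\|Y^T(T-\hat T)Y\|_F^2\Big]\le2/\ell .$$
Choose an outcome that satisfies this bound, and apply (3) to it. Each $\tau_j$ is 1-Lipschitz in the Frobenius norm, so for all $T$,
$$\tau_{\kappa^2j}(PTP)\le\frac{200}M\tau_j(Y^TTY)+C\sqrt{\frac{\log n}{M(j+1)}}\,\|T\|_1 .\tag{4}$$

**Feasible directions.** Let $T\in\mathcal{SH}(B)-B$ with $\|T\|_1=1$, and let $\Pi$ project onto the column space of $Y$. From $B+T\succeq-\theta I$ we get $\Pi T\Pi\succeq0$.

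The matrix $B+\frac\theta2\Pi$ is a nondecreasing function of $B$. By the trace inequality for eigenvalues, $B$ maximizes the inner product with this matrix over $\mathcal{SH}(B)$. Hence $\frac\theta2\langle\Pi,T\rangle\le-\langle B,T\rangle\le2$, and
$$\|Y^TTY\|_*=\operatorname{Tr}(Y^TTY)\le\|Y\|^2\langle\Pi,T\rangle\le Cn/\theta\le C\sqrt{M\log n}.$$

Every matrix $Z$ satisfies $\tau_j(Z)\le\|Z\|_*/\sqrt{j+1}$. So (4) and monotonicity in $j$ show that $T'=PTP$ satisfies
$$\tau_k(T')\le C\sqrt{\frac{\log n}{M(k+1)}}\qquad\text{for }0\le k\le k_0:=\lfloor cM\rfloor .$$
In particular, the $k$-th singular value of $T'$ is at most $C\sqrt{\log n/M}/k$ for $1\le k\le k_0$.

The sign matrix of $T'_\Omega$ has operator norm at most $d$ and Frobenius norm at most $\sqrt{nd}$. Pair it separately with the top $k_0$ singular components of $T'$ and with the remainder. For large $C_1$, this gives
$$\|T'_\Omega\|_1\le C\frac{d\log^{3/2}n}{\sqrt M}+C\frac{\sqrt{nd\log n}}M\le\frac18 .$$

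Finally, $\bar P=I-P$ averages over half-cells, which have size $24d$, and $T-T'=\bar PT+T\bar P-\bar PT\bar P$. For $T=e_ue_v^T$, each of these three terms has $\ell_1$ norm at most $1/24$ on $\Omega$. By the triangle inequality, $\|(T-T')_\Omega\|_1\le\frac18$ in general. $\square$

### 3.4 Proof of Lemma 5

**Tools for rounding.** Call $Z=\sum_kZ_k$ a *noise matrix* if the $Z_k$ are independent and centered, and satisfy the following. Each has entries $\lesssim1$ and is supported on a fixed set of $\lesssim1$ positions, and each position lies in $\lesssim1$ of these sets.

By Hoeffding's inequality, $y^TZy'$ is then subgaussian with parameter $\lesssim\|y\|\|y'\|$. Using a net for the first bound, we have w.h.p.
$$\|Z\|\lesssim\sqrt n,\qquad|y^TZy'|\lesssim\|y\|\|y'\|\quad\text{for polynomially many fixed pairs }y,y'.\tag{5}$$
The same holds for a sum of two such matrices, if the second is a noise matrix conditionally on the first. We call such a sum noise as well.

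To *round* a real number means to replace it at random by its floor or ceiling, without changing its mean. Different numbers are rounded independently.

**Claim.** *Let $\bar x_\alpha\in[-\frac12,\frac12]^s$ be balanced vectors, indexed by the bundles of one type in one sector and constant along each run. Suppose that $\sum_\alpha w_\alpha\bar x_\alpha\in2\mathbb Z^s$. Then there are random balanced vectors $x_\alpha\in\{\pm1\}^s$ such that $\sum w_\alpha x_\alpha=\sum w_\alpha\bar x_\alpha$ and $(x_\alpha-\bar x_\alpha)_\alpha$ is noise.*

*Proof.* Let $\bar z_\ell$ be the sum of the $\bar x_\alpha$ over run $\ell$, and let $w'_\ell$ be the weight of that run. The array $z^0=(\sum w_\alpha\bar x_\alpha,0,\dots,0)$ has even entries and the same weighted sum as $\bar z$. So $\bar z-z^0$ is a real combination of the arrays
$$2\big(e_{\ell+1}-(w'_{\ell+1}/w'_\ell)e_\ell\big)\otimes(e_u-e_{u+1}).$$
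Round its coefficients. We obtain balanced vectors $z_\ell\in2\mathbb Z^s$ with the correct weighted sum and with $\|z_\ell\|_\infty\le s/2+12\le s$.

Each $z_\ell$ is a sum of $s$ balanced sign vectors. Indeed, place $(s+z_\ell(u))/2$ plus signs in row $u$ of an $s\times s$ array, moving cyclically through the columns and starting each row where the previous one stopped. Every column then receives $s/2$ plus signs. Assign the columns to the bundles of the run in uniformly random order. $\square$

The claim also holds for scalars in place of balanced vectors: apply it to $(\bar x_\alpha,-\bar x_\alpha,0,\dots,0)$ and keep the first coordinate.

**Properties of $\Xi$.** Put $\nu=b(s-2)$ and $\Delta_i=\Xi_i^T\Xi_i-\nu I$. W.h.p., for all $i\ne i'$ and all cells $g\ne g'$,
$$\|\Delta_i\|\lesssim n^{3/4},\quad\|\Delta_i\|_\infty\lesssim\sqrt n,\quad\|\Xi_i\Delta_{i'}\|_\infty\lesssim n^{3/4},\quad\|\Xi_g\Xi_{g'}^T\|_\infty\le C\sqrt{M\log n}.\tag{6}$$
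The first two bounds follow from (1) applied to $\|\Xi_iz\|$. For the first, let $z$ range over a net of the sphere in $\mathbb R^M$. For the second, let it range over the vectors $e_j$ and $(e_j\pm e_{j'})/\sqrt2$. The last two bounds follow from Hoeffding's inequality, since different cells are independent. Fix $G$ satisfying (6).

**Step 1: the unreserved blocks.** Define $\gamma$ by $(t-5)\gamma\nu=\theta(1-\beta/\nu)$. Then $0<\gamma\le2\theta/n$, and $\gamma\lesssim n^{-1/4}$.

For an unreserved pair of distinct cells, set $\bar B=-\gamma\Xi_g\Xi_{g'}^T$ if their sectors are far, and $\bar B=0$ otherwise. The rows and columns of $\bar B$ are balanced, and $\|\bar B\|_\infty\le\frac18$ if $c_1$ is small.

For this pair, choose independent uniform perfect matchings of $g$ and of $g'$. For each two matched pairs $\{u,u'\}\subset g$ and $\{v,v'\}\subset g'$, insert the $2\times2$ block $\pm(e_u-e_{u'})(e_v-e_{v'})^T$. The signs are independent, with means
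$$(1-1/s)^2(e_u-e_{u'})^T\bar B(e_v-e_{v'})\in[-\tfrac12,\tfrac12].$$
The result is a sign matrix with balanced rows and columns. Its mean is $\bar B$, because the sum of $(e_u-e_{u'})(e_u-e_{u'})^T$ over a random matching has mean $(sI-J)/(s-1)$.

Sample these blocks independently, and extend them symmetrically. Put $-\chi_g\chi_g^T$ in the diagonal blocks and zero in the reserved blocks. Then add $\chi\chi^T$, and call the result $B_1$. It annihilates every $\mathbf 1_g$, and $Z_1=B_1-\mathbb EB_1$ is noise.

Since $\chi_g^T\Xi_g=0$, we have
$$R:=-(t-5)\gamma\nu\,\Xi-B_1\Xi=\gamma\sum_{i,i'\text{ far}}\Xi_i\Delta_{i'}-Z_1\Xi .$$
Use (5), (6) and the identity $\Xi_i^T\Xi_i\Delta_{i'}=\nu\Delta_{i'}+\Delta_i\Delta_{i'}$. They give
$$\|R\|_\infty\lesssim\sqrt n,\qquad\|R\|\lesssim n,\qquad\|\Xi_i^TR_i\|_\infty\lesssim n^{5/4}.\tag{7}$$

**Step 2: the blocks (K).** Define
$$\bar K=\sum_i\Big(-\frac\theta\nu\Xi_i+\frac1\beta R_i\Big)H_{i+1}^T .$$
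Its columns lie in $\mathcal V$. Its entries are $o(1)$, because $\theta\sqrt M/\nu=O(\log^{-1/2}n)$. Also $\|\bar K\|=o(\theta)$, because $\beta=o(\nu)$. By the choice of $\gamma$,
$$\bar KH=-\theta\Xi-B_1\Xi,$$
and this matrix has entries in $\frac2s\mathbb Z$.

Fix a cell $g$ and a type $j$. The block of $\bar K$ between $g$ and a bundle $\alpha$ of type $j$ in the next sector has the form $\bar x_\alpha\mathbf 1^T$. Moreover, column $j$ of $(\bar KH)_g$ equals $s^{-1}\sum w_\alpha\bar x_\alpha$. So the Claim applies, and we use it independently for every $g$ and $j$.

We obtain a matrix $K$ with signs on the blocks (K), such that $KH=\bar KH$ and $K-\bar K$ is noise. The remaining error in the eigenvector equation is
$$F:=-\theta Y-(B_1+K+K^T)Y=-\theta H-K^T\Xi .$$
It is supported on absorbers and constant on bundles, with entries in $\frac2s\mathbb Z$. Explicitly,
$$F_{i+1}=H_{i+1}\Big(\frac\theta\nu\Delta_i-\frac1\beta R_i^T\Xi_i\Big)-\big[(K-\bar K)^T\Xi\big]_{i+1}.$$
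By (6) and (7), the matrix in parentheses has entries $\lesssim n^{1/4}$ and norm $\lesssim\sqrt n$. Hence
$$\|F\|_\infty\lesssim\sqrt n,\quad\|F\|\lesssim n,\quad\|H_i^TF_i\|_\infty\lesssim n^{5/4},\quad\|H_i^TF_i\|\lesssim n^{3/2}.\tag{8}$$

**Step 3: the blocks (D).** By the definition of $F$, the matrix $\sum_iH_i^TF_i=Y^TF$ is symmetric. We can therefore solve
$$\Phi_i+\Phi_{i-2}^T=H_i^TF_i\qquad(i\in\mathbb Z_t).$$
Indeed, solve for the antisymmetric parts by partial sums along the odd cycle $i\mapsto i-2$. Solve for the symmetric parts by half of an alternating sum around this cycle.

Each $\Phi_i$ is then a combination of the matrices $H_{i'}^TF_{i'}$ and their transposes, with bounded coefficients in $\frac14\mathbb Z$. So $\Phi_i$ obeys the last two bounds in (8), and its entries lie in $\frac1{2s^2}\mathbb Z$.

We seek matrices $D^{(i)}$, with rows supported on the absorbers of sector $i$ and columns on those of sector $i+2$, such that
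$$D^{(i)}H_{i+2}+(D^{(i-2)})^TH_{i-2}=F_i,\qquad H_i^TD^{(i)}H_{i+2}=\Phi_i .\tag{9}$$
Suppose that $L_i$ is supported on the absorbers of sector $i$ and satisfies $L_i^TH_i=I$. Direct substitution shows that
$$D^{(i)}=(F_i-L_i\Phi_{i-2}^T)L_{i+2}^T$$
solves (9). We make two choices of $L_i$.

- The choice $L_i=H_i/\beta$ gives a solution $\bar D$. By (8), it has entries $\lesssim n^{-1/4}$ and norm $\lesssim\sqrt n$.
- Let $f_{i,j}$ be the indicator of the first bundle of type $j$ in sector $i$. Taking the columns of $L_i$ to be $sf_{i,j}$ gives a solution $D_0$ with entries in $\frac2s\mathbb Z$.

Both solutions are constant on pairs of bundles. Let $\mathcal C_i$ be the set of vectors $\mathbf 1_{\alpha+1}-(w_{\alpha+1}/w_\alpha)\mathbf 1_\alpha$, for consecutive bundles of one type in sector $i$. These vectors lie in $\ker H^T$, and together with the $f_{i,j}$ they form a basis of the bundle-constant vectors of that sector.

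Expand $\bar D-D_0$ in these bases and use the homogeneous form of (9). We find that it is a real combination of the following homogeneous solutions:

- $\frac2s\,aa'^T$ in $D^{(i)}$, for $a\in\mathcal C_i$ and $a'\in\mathcal C_{i+2}$;
- $\frac2s\,af_{i+2,j}^T$ in $D^{(i)}$ together with $-\frac2s\,f_{i-2,j}a^T$ in $D^{(i-2)}$, for $a\in\mathcal C_i$.

Round the coefficients. Each entry moves by at most $\frac2s(9+3+3)\le\frac58$. So we obtain a solution of (9) with entries in $\frac2s\mathbb Z\cap[-1,1]$.

Now replace the constant value on each pair of bundles by an $s\times s$ circulant sign matrix with that row mean, shifted uniformly at random. Each entry of the circulant fills one cell-by-cell block. This preserves (9).

The sum $D$ of the resulting matrices has signs on the blocks (D), and $D-\bar D$ is noise. It annihilates $\mathcal V$ on both sides, so $(D+D^T)Y=F$.

**Properties 1–3.** Set $B_0=B_1+K+K^T+D+D^T$. Properties 1 and 2 hold by construction. Up to terms of norm $o(\theta)$, the matrix in property 3 is $\gamma\sum\Xi_i\Xi_{i'}^T$, summed over the pairs of sectors that are not far. Its norm is at most $5\gamma(1+o(1))\nu\le(\frac5{96}+o(1))\theta$.

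**Property 4.** The compression of $B_0$ to $\mathcal V$ is $B_1|_{\mathcal V}$. Expose this matrix in $b$ rounds, each of which adds one cell from every sector, and hence $q=t(s-1)$ dimensions.

Let $\mathcal E$ be an eigenspace before some round, and suppose that the new rows have rank $\rho$ on $\mathcal E$. After the round, the multiplicity of this eigenvalue is at most $\dim\mathcal E+q-2\rho$. To see this, note that the new coordinates of an eigenvector lie in a space of dimension $q-\rho$, while the eigenvectors whose new coordinates vanish form a space of dimension $\dim\mathcal E-\rho$.

It therefore suffices to show that $\rho\ge(t-5)(s-1)\ge q/2$ whenever $\dim\mathcal E\ge Cs^4\log n$. For then no multiplicity ever exceeds $Cs^4\log n+q\le M$.

For such an $\mathcal E$, the restriction to some sector $i$ has dimension at least $\dim\mathcal E/t$. By successively requiring vectors to vanish on a cell, we find $v_1,\dots,v_k\in\mathcal E$ and cells $g_1,\dots,g_k$ of that sector with the following properties. We have $k\ge\dim\mathcal E/(ts)$, and $v_a$ is nonzero on $g_a$ and zero on $g_{a+1},\dots,g_k$.

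Consider the blocks between these cells and the $t-5$ new cells far from sector $i$. Condition on all other blocks, and reveal these in the order $g_1,\dots,g_k$. The image of $v_a$ in those $t-5$ cells is determined at step $a$.

For nonzero balanced vectors $y,y'$ and a block $W$ from Step 1, the number $y^TWy'$ avoids any given value with probability at least $1/(4s^2)$. Indeed, with probability at least $s^{-2}$ the two matchings contain pairs on which $y$ and $y'$ are nonconstant. The corresponding sign then takes each value with probability at least $\frac14$.

So each step enlarges the span of the images with conditional probability at least $1/(4s^2)$, until this span is the whole space. For large $C$, the failure probability is at most $n^{-3}$. A union bound over rounds and eigenspaces completes the proof. $\square$

### 3.5 Proof of Lemma 6

**The global vectors.** For each global vector $x$ of sector $i$, choose an independent uniformly random balanced sign vector on every cell of sector $i-1$. Call this part $x^{\mathcal V}$.

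The vector $-H_i\Xi^Tx^{\mathcal V}/\beta$ has entries $\lesssim n^{-1/4}$ w.h.p., and $s\,\Xi^Tx^{\mathcal V}$ has even entries. The scalar form of the Claim therefore turns it into signs on the absorbers of sector $i$, constant on bundles, such that the full vector $x$ satisfies $Y^Tx=0$.

The matrix whose columns are the parts $x^{\mathcal V}$ is noise. So are the rounding errors, conditionally on these parts. We also have $\|H\|\|\Xi\|/\beta\lesssim1$, and each cell meets $O(1)$ local vectors. Hence the matrix of all coupling vectors has norm $\lesssim\sqrt n$ w.h.p.

Let $\mathcal B$ be the orthogonal complement of the columns of $Y$ and the indicators of the ladder cells. It is invariant under $B_0$ and contains every coupling vector. We claim that w.h.p.

$$\text{no eigenvector of }B_0\text{ in }\mathcal B\text{ is orthogonal to all coupling vectors.}\tag{10}$$

Let $v\in\mathcal B$ have eigenvalue $\lambda$ and be orthogonal to the local vectors. Its component on the absorber indicators then equals $Hz$ for some $z$. So $v'=v-Yz$ lies in $\mathcal V$, and $v'\ne0$ because $v\perp Y$.

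Projecting $(B_0-\lambda)v'=(\theta+\lambda)Yz$ onto $\mathcal V$ gives $(B_1-\lambda)v'=(\theta+\lambda)\Xi z$. By property 4, the vectors $v'\in\mathcal V$ that satisfy such an equation form a space of dimension at most $2M$. Moreover, $\langle x,v\rangle=\langle x^{\mathcal V},v'\rangle$ for every global vector $x$.

Reveal the parts $x^{\mathcal V}$ in $8sM$ rounds, with one vector per sector in each round. A nonzero $v'$ is nonconstant on some cell. It therefore fails to be orthogonal to the vectors of a given round with probability at least $1/(2s)$. So the space is reduced to zero except with probability $e^{-cM}$. A union bound over $\lambda$ proves (10). Fix coupling vectors with all these properties.

**The ladders.** For each root $\{g,g'\}$ with coupling vector $x$, add $x(\mathbf 1_g+\mathbf 1_{g'})^T$ and its transpose to $B_0$. On the blocks (L), add the following:

- $\varepsilon J$ between the two cells of each rung, with independent uniform signs $\varepsilon$;
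- $J$ between corresponding cells of consecutive rungs;
- $-J$ on the remaining blocks (L).

This defines $B$. It satisfies $BY=-\theta Y$ and $\|B-B_0\|\lesssim\sqrt n$.

Divide $B$ by $s$, and use the orthonormal vectors $(\mathbf 1_g\pm\mathbf 1_{g'})/\sqrt{2s}$ for each rung. On the plus vectors, each segment becomes a separate tridiagonal matrix with diagonal entries $\varepsilon$ and off-diagonal entries 1. Unless the segment is free, its first coordinate is joined to $\mathcal B$ by a multiple of its coupling vector.

On the minus vectors, each sector becomes a single tridiagonal matrix with diagonal entries $-\varepsilon$, decoupled from everything else. Its off-diagonal entries are 1 within segments and 2 between segments, so its spectrum is simple.

**An anti-concentration estimate.** Fix $\lambda\in\mathbb R$, and consider the chain $y\mapsto\lambda-1/(y-\varepsilon)$ on $\mathbb R\cup\{\infty\}$, with independent uniform signs $\varepsilon$. We claim that

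$$\text{from any starting point, the law after }h\text{ steps gives each point mass at most }n^{-4}.\tag{11}$$

It suffices to show that two steps multiply the squared $\ell_2$ norm of a finitely supported mass function by at most $1-\delta$, where $\delta=2^{-16}$. Suppose that this fails for some $f$ with $\|f\|=1$.

Let $\mathsf T$ denote translation by 2. Averaging over $\varepsilon$ lowers the squared norm of $f$ by $\frac14\|f-\mathsf Tf\|^2$, and the map $y\mapsto\lambda-1/y$ preserves the norm. Let $f_1$ be the average of $f$, and let $f_2$ be the image of $f_1$ under this map. Then $\|f_a-\mathsf Tf_a\|\le2\sqrt\delta$ for $a=1,2$.

Let $I$ be a closed interval of length 2. Its sixteen translates by $0,4,\dots,60$ are disjoint, so $f_a$ has norm at most $\frac14$ on one of them. Hence its norm on $I$ is at most $\frac14+64\sqrt\delta=\frac12$.

Apply this to $f_1$ on $[-1,1]$ and to $f_2$ on $[\lambda-1,\lambda+1]$. The preimage of the second interval contains the complement of the first. Thus $\|f_1\|^2\le\frac12$, which is a contradiction. This proves (11) for large $C_2$.

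**Attaching the segments.** Start from $B_0/s$ on $\mathcal B$, and attach the plus parts of the non-free segments one at a time. Let $B'$ be the current matrix, let $\mathcal J$ be the next tridiagonal matrix, and let $x$ be its scaled coupling vector.

The quantity $\phi(\lambda)=e_1^T(\lambda-\mathcal J)^{-1}e_1$ is a continued fraction generated by the chain above. Its poles are exactly the eigenvalues of $\mathcal J$. By (11), w.h.p. at every stage and for every eigenvalue $\lambda$ of $B'$,
$$\phi(\lambda)\notin\big\{0,\ \infty,\ 1/(x^T(\lambda-B')^+x)\big\},$$
where $^+$ denotes the pseudoinverse.

Let $(v,y)$ be an eigenvector of the enlarged matrix for such a $\lambda$. Then
$$y=\langle x,v\rangle(\lambda-\mathcal J)^{-1}e_1,\qquad(\lambda-B')v=\phi(\lambda)\langle x,v\rangle x .$$
If $\langle x,v\rangle\ne0$, then $x$ lies in the range of $\lambda-B'$, and $\phi(\lambda)\,x^T(\lambda-B')^+x=1$. This has been excluded. So the new eigenspace is the old eigenspace intersected with $x^\perp$.

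An eigenvalue of the enlarged matrix that is not an eigenvalue of $B'$ is simple. Indeed, if the last coordinate of an eigenvector vanishes, then the tridiagonal equations force $y=0$, and hence $v=0$.

Consequently, a repeated eigenvalue at the end would have been an eigenvalue at every stage, with an eigenvector in $\mathcal B$ orthogonal to all coupling vectors. By (10), the final matrix has simple spectrum.

It remains to consider the minus parts. The signs of the free segments have not yet been used. Reveal them sector by sector, and apply (11) to the continued fraction for the last diagonal entry of the resolvent. W.h.p., each minus part avoids all the eigenvalues obtained before it.

We have now accounted for everything except the column space of $Y$ and the plus parts of the $t$ free segments. These have total dimension $M+th$. $\square$

### 3.6 Proof of Theorem 2

Let $\mathcal Z$ be the space of symmetric matrices that commute with $A$. Let $m_i$ be the multiplicities, and put $\delta=n-m(\mathcal G)=\sum_i(m_i-1)$. Then
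$$\dim\mathcal Z=n+\sum_i\binom{m_i}2\le n+\delta^2 .\tag{12}$$

**Part 1.** Every symmetric $T\perp\mathcal Z$ has the form $WA-AW$ with $W$ skew-symmetric. Let $E$ be a $d$-edit with support $\Omega$. Apply stability to $X=e^{uW}Ae^{-uW}$ and let $u\downarrow0$. This gives
$$\langle E,T\rangle\le\|T_{\Omega^c}\|_1-\epsilon\|T\|_1\le(1-\epsilon)\|T_{\Omega^c}\|_1 .$$
By the Hahn–Banach theorem, there is a matrix $Q\in\mathcal Z$ that equals $E$ on $\Omega$ and has entries of magnitude at most $1-\epsilon$ elsewhere.

Different supports thus give $\epsilon$-separated points in the $\|\cdot\|_\infty$ unit ball of $\mathcal Z$. By comparing volumes, there are at most $(1+2/\epsilon)^{\dim\mathcal Z}$ supports.

On the other hand, every graph of maximum degree at most $d$ on the vertex set is the support of a $d$-edit. Build such a graph by choosing $k=\lfloor nd/8\rfloor$ edges one at a time. At most $n/4$ vertices ever reach degree $d$, so for large $n$ there are always at least $n^2/4$ choices. There are therefore at least $(n^2/4)^k/k!\ge(2n/d)^k$ supports, and
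$$\dim\mathcal Z\ge\frac{\lfloor nd/8\rfloor\log(2n/d)}{\log(1+2/\epsilon)}.$$
The right side exceeds $2n$ for $n\ge n_0(\epsilon)$, so the result follows from (12).

**Part 2.** Let $\mathcal G$ have $e$ edges and maximum degree $\Delta$. Averaging $A$ over its orthogonal conjugates shows that $0\in\mathcal{SH}(A)$. So the relaxation has value zero when all edges are deleted, and the hypothesis forces $\Delta>d$.

Select each edge independently with probability $p=d/(8\Delta)$, and let $\omega\in\{0,1\}^e$ record the selection. The expected number of selected edges is $k=pe\ge nd/48$.

Discard a selected edge if one of its endpoints meets at least $d$ other selected edges. By Markov's inequality, a selected edge is discarded with probability at most $\frac14$. Deleting the remaining selected edges is a $d$-edit. The edit distance equals the number of deletions, because the edge counts differ by that number. By hypothesis, $A$ therefore solves (P).

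The optimality conditions give a matrix $Q$ in the normal cone of $\mathcal{SH}(A)$ at $A$, with $\|Q\|_\infty\le1$ and $Q=-1$ on the deleted edges. This cone lies in $\mathcal Z$. Also $\langle Q,A\rangle\ge0$, because $0\in\mathcal{SH}(A)$.

Let $y\in[-1,1]^e$ be the restriction of $-Q$ to the edges of $\mathcal G$. It satisfies $\langle y,\mathbf 1\rangle\le0$, and it lies in a fixed subspace $\mathcal L$ of dimension at most $\dim\mathcal Z$. Writing $P_{\mathcal L}$ for the projection onto $\mathcal L$, we obtain
$$\frac k2\le\mathbb E\langle y,\omega\rangle\le\mathbb E\langle y,\omega-p\mathbf 1\rangle\le\sqrt e\;\mathbb E\|P_{\mathcal L}(\omega-p\mathbf 1)\|\le\sqrt{k\dim\mathcal Z}.$$
Hence $\dim\mathcal Z\ge nd/192$. Since $d\ge384$, inequality (12) gives $\delta^2\ge nd/384$. $\square$

## 4 Discussion

In this paper we show that the success of the Schur-Horn relaxation does not require few eigenvalues. For $n$ and $d$ as in Theorem 1, order $\sqrt{nd\log n}$ repetitions are necessary for stable recovery, and one well-chosen eigenspace of that dimension is sufficient. Some repetition is always needed for stability. Almost all graphs have simple spectrum [13], so by Theorem 2 almost no graph is $(1,\epsilon)$-stable for a fixed $\epsilon$.

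Several questions remain. First, the exponent $c_0$ is small and we have not optimized it, whereas the converse holds up to $d=n/8$. Second, our graphs are random and are not designed to have any symmetry. It would be of interest to find explicit examples, and to determine the answer for vertex-transitive graphs, which are the main examples in [1]. Finally, we do not know whether the factor $\sqrt{\log n}$ is needed when only the optimal value is required to be correct.
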